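# Graph-Independent Semidefinite Relaxations That Are Exact for Tseitin Instances Have Exponential Order

Claude

*Autonomous unpublished manuscript*

## Abstract

For each connected graph of bounded degree, Anjos constructed a semidefinite relaxation of linear order that is infeasible precisely for the unsatisfiable Tseitin instances on that graph. We prove that the dependence on the graph cannot be removed. Suppose that one semidefinite relaxation of $\{\pm1\}^N$ becomes infeasible whenever the linearized clauses of an unsatisfiable cubic Tseitin instance on some of its variables are added. Then its order is $2^{\Omega(N)}$, which is optimal up to the constant in the exponent. The relaxation may have arbitrary real data, and no margin of infeasibility is assumed. As a consequence, an explicit monotone function of $M$ variables, computable by Gaussian elimination, requires monotone semidefinite programs and monotone circuits of size $2^{\Omega(M)}$.

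Keywords: *satisfiability, semidefinite programming, Tseitin instances, lower bounds, monotone computation*

## 1. Introduction

This paper concerns the limits of semidefinite programming (SDP) as a means of proving unsatisfiability. In the approach of de Klerk, van Maaren and Warners [7], the clauses of a formula become linear constraints on a positive semidefinite matrix, and the formula is refuted when these constraints are infeasible. Anjos [2, 3] strengthened the approach by indexing the matrix with selected products of variables. His extended relaxation [3] refutes the Tseitin contradictions with a matrix of linear order, although on expanders the Lasserre hierarchy needs a linear number of levels [11].

The additional rows in [3] are read off the graph of the instance. It is natural to ask whether a better construction would serve all graphs at once, or would at least remain exact during branching. Lower bounds for approximation by SDP do not answer this question. They concern relaxations that achieve a prescribed gap, whereas a refutation only requires infeasibility. The margin of infeasibility can be doubly exponentially small, or even zero.

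We make two contributions. First, we exhibit cubic Tseitin contradictions on a common set of $N$ variables, and a constant $c>0$, such that every relaxation of the cube of order at most $2^{cN}$ refutes only an exponentially small fraction of them. The relaxation need not arise from products of variables. The proof constructs a point that satisfies its constraints exactly.

Second, we derive consequences for branching and for monotone computation. There is a satisfiable Tseitin instance of bounded degree for which a relaxation needs exponential order to remain exact when products of three variables are fixed. We also obtain a $2^{\Omega(M)}$ lower bound for monotone semidefinite programs computing an explicit function of $M$ variables. Superpolynomial bounds of this kind were asked for, already for linear programs, by Oliveira and Pudlák [16] and Hrubeš [13].

Section 2 reviews earlier work. Sections 3 and 4 define the relaxations and the instances. The main theorem is proved in Section 5, its consequences are drawn in Section 6, and Section 7 lists open questions.

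Truth values are $\pm1$. We write $[n]=\{1,\dots,n\}$ and $x^S=\prod_{i\in S}x_i$, and the degree of a function on a cube is that of its multilinear expansion. Expectations are uniform, and real functions carry the norm $\|g\|=(\mathbb E g^2)^{1/2}$. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\mathcal S^r$ is the space of symmetric matrices of order $r$. For $x\in\{\pm1\}^{n\times q}$ and $y\in[q]^n$, put
$$x_y=(x_{1,y_1},\dots,x_{n,y_n})\in\{\pm1\}^n .$$

## 2. Previous Relaxations and Lower Bounds

The relaxation of [3] has a row for every subset of the variables of a clause. Further rows are obtained by repeatedly pairing the variable sets of the clauses and taking symmetric differences.

**Theorem 1.** [3] *For a Tseitin instance on a connected graph, and for any choice of pairings, this relaxation is infeasible exactly when the instance is unsatisfiable. For graphs of bounded degree, its order is linear in the number of edges.*

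One line of research gives lower bounds for arbitrary semidefinite formulations. Lee, Raghavendra and Steurer [15] proved the first superpolynomial bounds, by placing a hard instance on a random subset of the variables. We use the same device. Exponential bounds were obtained in 2026 for the perfect matching polytope and fixed positive shifts of its slack matrix [17], and for approximating constraint satisfaction and other problems [14, 20].

To see what is different here, let $V_y(x)$ count the equations of an instance $y$ that $x$ violates. A bound with a gap concerns representations of $V_y-\varepsilon$ as a sum of squares for a prescribed $\varepsilon>0$. For our instances, the functions $V_y$ themselves are sums of squares from one space of dimension $O(N)$. An argument that tolerates a fixed additive error therefore cannot cover all $\varepsilon>0$. Theorem 2 covers them all.

A second line of research concerns monotone computation. Parity systems are known to be hard for monotone circuits [10], and Gwynne and Kullmann [12] used monotone lower bounds to exclude small CNF encodings of parity systems that are complete for unit propagation. Pitassi and Robere [18] proved $2^{\Omega(M)}$ bounds for monotone formulas and span programs. For monotone circuits, the largest explicit bound known to us is $2^{M^{1/2-o(1)}}$ [5]. Monotone linear programs simulate monotone circuits [16], and Hrubeš [13] related their size to nonnegative rank in the regime $\varepsilon\to0$. We know of no earlier explicit superpolynomial bound for such programs, linear or semidefinite, without a margin assumption.

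## 3. General Semidefinite Relaxations

Let $\Omega\subseteq\{\pm1\}^N$, and let $\mathcal P$ be a family of sets of variables that is closed under taking subsets. A *relaxation of $\Omega$ of order $r$* consists of an affine subspace $\mathcal A\subseteq\mathcal S^r$ and affine functions $\ell_T$, $T\in\mathcal P$, with $\ell_\emptyset=1$. We require that for every $x\in\Omega$ there is a matrix $Z(x)$ with
$$Z(x)\in\mathcal A,\qquad Z(x)\succeq0,\qquad \ell_T(Z(x))=x^T\quad(T\in\mathcal P).$$
Linear inequalities and several semidefinite blocks can be placed along the diagonal. The number of equations and their coefficients are unrestricted.

Let $\Phi$ be a CNF formula whose clauses have their variable sets in $\mathcal P$. For a clause $C$, let $\sum_Tc_{C,T}x^T$ be the indicator that $C$ is false. The relaxation *refutes* $\Phi$ if the following problem is infeasible:
$$
\begin{array}{ll}
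\text{find}&Z\in\mathcal A\\
\text{s.t.}&\sum_Tc_{C,T}\,\ell_T(Z)=0,\quad C\in\Phi\\
&Z\succeq0 .
\end{array}\tag{1}
$$

**Example 1.** Remove the clause equations from the relaxation in Theorem 1. What remains is a relaxation of the whole cube, with $\ell_T(Z)=Z_{\emptyset,T}$. It does not depend on the labels of the vertices, and it refutes every Tseitin contradiction on its graph. The full lifting, with a row for every set of variables, has order $2^N$ and refutes every unsatisfiable formula.

**Example 2.** The constraints $t_0=1/2$ and $t_i\ge t_{i-1}^2$, $i\in[k]$, form an SDP of order $2k$. They exclude $t_k=0$, but only by a margin of $2^{-2^k}$. Thus very small margins occur even with small rational data.

## 4. The Family of Tseitin Instances

There is a constant $h>0$ such that, for every large multiple $n$ of $3$, some simple cubic graph $H$ with vertex set $V$ and edge set $[n]$ satisfies $|\delta(J)|\ge h|J|$ whenever $|J|\le|V|/2$ [4]. Here $\delta(J)$ is the set of edges leaving $J$. Fix such a graph and signs $\sigma_v$ whose product is $-1$. The equations
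$$z^{\delta(v)}=\sigma_v,\qquad v\in V,\tag{2}$$
form a Tseitin contradiction. For $y\in[q]^n$, let $\Phi_y$ be the CNF formula that expresses (2) for $z=x_y$. These $q^n$ instances share the $N=nq$ variables $x_{e,j}$.

Call $g(z)$ a *local violation* if, for some $v$, it depends only on the variables in $\delta(v)$ and vanishes whenever the equation at $v$ holds. Examples are $z^{\delta(v)}-\sigma_v$ and the indicator that a clause is false.

Put $D=\lfloor h|V|/7\rfloor$. For large $n$ we have $D\ge3$ and $D\ge\alpha n$, where $\alpha>0$ is a constant. We need the construction of Grigoriev [11] and Schoenebeck [19] in the following form.

**Lemma 1.** *There is a linear functional $L$ on the functions of $z$, with $|L(z^S)|\le1$ for all $S$, and a linear projection $\pi$ on the functions of degree at most $D$, such that:*

- *$\pi$ does not increase degrees, $\pi1=1$, and $\pi g=0$ for every local violation $g$;*
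- *$L(gg')=\mathbb E[\pi g\cdot\pi g']$ whenever $g$ and $g'$ have degree at most $D$.*

**Proof:** Put $L(z^S)=\prod_{v\in J}\sigma_v$ if $S=\delta(J)$ with $|J|<|V|/3$, and $L(z^S)=0$ otherwise. Such a $J$ is unique because $H$ is connected. By expansion, it exists for every cut with at most $2D$ edges.

Call two sets of size at most $D$ equivalent if their symmetric difference is a cut. Given three equivalent sets, let $J_1,J_2,J_3$ be the small sides of their three differences. Then $J_1\Delta J_2\Delta J_3$ has an empty cut and fewer than $|V|$ vertices, so it is empty.

Choose a smallest member $S^*$ in the class of each $S$, the same for the whole class, and let $\tau_S=L(z^Sz^{S^*})$. By the preceding paragraph, $L(z^Sz^T)$ equals $\tau_S\tau_T$ for equivalent sets, and it is zero for inequivalent ones. Hence $\pi z^S=\tau_Sz^{S^*}$ is a projection that fixes $1$, does not increase degrees, and has the second property.

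The local violations at $v$ are spanned by the functions $g=z^S(1-\sigma_vz^{\delta(v)})$ with $S\subseteq\delta(v)$. For these, $\|\pi g\|^2=L(g^2)=2-2\sigma_vL(z^{\delta(v)})=0$. ∎

## 5. Proof of the Lower Bound

We select the variables in two rounds. After the first, each square arising from the relaxation has the form $f^\top\Sigma f$. Here $f$ has low degree, and $\Sigma$ is one matrix function with controlled eigenvalues. Arbitrarily large or small scales are then confined to the coefficients of $f$. In the second round we reduce $f$ exactly modulo the equations (2), and only afterwards estimate errors.

### 5.1 Factoring conditional expectations

Let $1<p\le2$. We use two published matrix inequalities. The first is a case of Ando's inequality [1]: for $X,Y\succeq0$,
$$\operatorname{tr}|X^{1/p}-Y^{1/p}|^{2p}\le\|X-Y\|_F^2.\tag{3}$$

For a random matrix $A\succeq0$, let $\operatorname{Ent}(A)=\mathbb E\operatorname{tr}A^p-\operatorname{tr}(\mathbb EA)^p$. Chen and Tropp [6] proved that this quantity is subadditive: if $A$ is a function of two independent random variables $\beta,\beta'$, then
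$$\operatorname{Ent}(A)\le\mathbb E\operatorname{Ent}(A\mid\beta)+\mathbb E\operatorname{Ent}(A\mid\beta').$$
Substitute $\mathbb E\operatorname{Ent}(A\mid\beta)=\operatorname{Ent}(A)-\operatorname{Ent}(\mathbb E[A\mid\beta])$, and likewise for $\beta'$. By induction, a function $A$ of independent variables $x_1,\dots,x_q$ satisfies
$$\sum_{j=1}^q\operatorname{Ent}(\mathbb E[A\mid x_j])\le\operatorname{Ent}(A).\tag{4}$$

The case $p=2$ of the next lemma suffices for bounds with a fixed gap, of the kind already known [14, 17, 20]. We shall also need $p$ close to $1$.

**Lemma 2.** *Let $A(x)\succeq0$ and $\operatorname{tr}A(x)\le K$ for all $x\in\{\pm1\}^{n\times q}$. For each $y\in[q]^n$ there are a matrix polynomial $P_y(z)=\sum_{S\subseteq[n]}z^SP_{y,S}$ and a number $\kappa_y\ge0$ such that*
$$\mathbb E[A\mid x_y=z]=P_y(z)^\top P_y(z),\qquad \|P_{y,S}\|^2\le\kappa_y\,q^{-|S|/p},\qquad \mathbb E_y\kappa_y\le\Big(\frac2{p-1}\Big)^nK .$$

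**Proof:** First let $n=1$. Write $A_0=\mathbb EA$. For a fixed $j$, let $A_\pm=\mathbb E[A\mid x_j=\pm1]$ and $e_j=\operatorname{Ent}(\mathbb E[A\mid x_j])$. Define symmetric matrices $P,Q$ by $A_\pm^{1/2}=P\pm Q$, so that $P^2+Q^2=A_0$.

For $a,b\ge0$, the weighted arithmetic–geometric mean inequality gives $(2-p)a^p+2(p-1)(ab)^{p/2}\ge pab^{p-1}$. Equivalently,
$$a^p-b^p-pb^{p-1}(a-b)\ge(p-1)(a^{p/2}-b^{p/2})^2.$$
Apply this to the eigenvalues $a$ of $A_\pm$ and $b$ of $A_0$, and sum with weights equal to the squared inner products of the eigenvectors. We obtain
$$\operatorname{tr}\big[A_\pm^p-A_0^p-pA_0^{p-1}(A_\pm-A_0)\big]\ge(p-1)\|A_\pm^{p/2}-A_0^{p/2}\|_F^2.$$
The two left-hand sides add up to $2e_j$. Hence $\|A_+^{p/2}-A_-^{p/2}\|_F^2\le4e_j/(p-1)$, and (3) yields
$$\operatorname{tr}|Q|^{2p}\le e_j/(p-1).$$

Put $\lambda=q^{1/(2p)}$ and
$$G_j=\begin{pmatrix}P\\ \lambda Q\end{pmatrix}\begin{pmatrix}P&\lambda Q\end{pmatrix}\succeq0,\qquad c(z)=\begin{pmatrix}I\\ \lambda^{-1}zI\end{pmatrix}.$$
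Then $\mathbb E[A\mid x_j=z]=c(z)^\top G_jc(z)$. By the triangle inequality for the Schatten $p$-norm and $P^2\preceq A_0$,
$$\operatorname{tr}G_j^p=\operatorname{tr}(P^2+\lambda^2Q^2)^p\le2\operatorname{tr}A_0^p+\frac{2q\,e_j}{p-1}.$$
Averaging over $j$ and using (4), we get
$$\mathbb E_j\operatorname{tr}G_j^p\le\frac2{p-1}\,\mathbb E\operatorname{tr}A^p.\tag{5}$$

For general $n$, apply this construction to the first row of $x$, separately for each value of the other rows. For each $y_1$, the result is a positive semidefinite function of the other rows. Apply the construction to its second row, and continue. The linear map $G\mapsto c(z)^\top Gc(z)$ commutes with the later conditional expectations. We therefore end with matrices $G_y\succeq0$, divided into blocks indexed by subsets of $[n]$, such that
$$\mathbb E[A\mid x_y=z]=\sum_{S,T}\lambda^{-|S|-|T|}z^Sz^T(G_y)_{S,T}.$$
By (5), $\mathbb E_y\operatorname{tr}G_y^p\le(2/(p-1))^nK^p$. Let $P_{y,S}$ be $\lambda^{-|S|}$ times block column $S$ of $G_y^{1/2}$, and let $\kappa_y=\|G_y\|$. The bound on $\mathbb E_y\kappa_y$ follows from Jensen's inequality. ∎

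### 5.2 Confining the scales to polynomials of low degree

The next lemma is a form of outlier removal by reweighting, in the spirit of [8, 9].

**Lemma 3.** *Let $\mathcal N$ be a space of real functions on a finite set $X$, with dimension $R$, and let $0<\eta<1$. There is $w:X\to[0,1]$ with $\mathbb E(1-w^2)\le\eta$ such that*
$$g(x)^2\le(R/\eta)\|g\|^2\qquad\text{for all }g\in w\mathcal N,\ x\in X.$$

**Proof:** Assume $R>0$, put $K=R/\eta$, and let $\beta(x)\in\mathbb R^R$ list the values of a basis of $\mathcal N$. For $\tau>0$ and $\nu\in(0,1]^X$, let $B=\tau I+\mathbb E[\nu\beta\beta^\top]$. Choose $\nu$ to minimize
$$\log\det B-K\,\mathbb E\log\nu .$$
A minimizer exists, since the objective tends to infinity when any $\nu(x)$ tends to zero.

The derivative with respect to $\log\nu(x)$ is $(l(x)-K)/|X|$, where $l=\nu\beta^\top B^{-1}\beta$. Thus $l\le K$ everywhere, with equality wherever $\nu<1$. Since $\mathbb El\le R$, we have $\mathbb E(1-\nu)\le R/K=\eta$. By Cauchy–Schwarz, for every $\xi$,
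$$\nu(x)\langle\beta(x),\xi\rangle^2\le K\big(\tau|\xi|^2+\mathbb E[\nu\langle\beta,\xi\rangle^2]\big).$$
Let $\tau\to0$ along a sequence for which $\nu$ converges, and let $w$ be the square root of the limit. ∎

The following lemma is the main step. Both here and in Lemma 5, we multiply by a monomial of full degree to move the terms of high degree into one small space. This idea comes from the rank arguments of Pitassi and Robere [18].

**Lemma 4.** *Let $0<\gamma\le1/2$ and $q\ge(5000/\gamma)^{2/\gamma}$. Let $U$ be a space of real functions on $\{\pm1\}^{m\times q}$ with $\dim U\le2^m$, and put $b=\sum_{i\le\gamma m}\binom mi$. There is a function $w$ with values in $[0,1]$ and $\mathbb E(1-w^2)\le4^{-m}$ such that the following holds for all but a fraction $2^{-m}$ of the $y\in[q]^m$.*

*There are $k\le b\dim U$ and functions $\Sigma:\{\pm1\}^m\to\mathcal S^k$ and $t:\{\pm1\}^m\to[1,\infty)$ with*
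$$t(\zeta)^{-1}I\preceq\Sigma(\zeta)\preceq4I,\qquad\mathbb Et=k+1,\tag{6}$$
*such that for every $u\in U$ there is $f_u:\{\pm1\}^m\to\mathbb R^k$ of degree at most $\gamma m$ with*
$$\mathbb E[w^2u^2\mid x_y=\zeta]=f_u(\zeta)^\top\Sigma(\zeta)f_u(\zeta)\qquad\text{for all }\zeta.\tag{7}$$

**Proof:** Let $\mathcal N$ be spanned by the functions $u\,x_y^T$, where $u\in U$, $y\in[q]^m$ and $|T|<(1-\gamma)m$. Then $\dim\mathcal N\le4^mq^{(1-\gamma)m}$. Take $w$ from Lemma 3 with $\eta=4^{-m}$. Let $\phi(x)$ list the values of an orthonormal basis of $w\mathcal N$, so that $|\phi(x)|^2\le16^mq^{(1-\gamma)m}$.

Apply Lemma 2 to $A=\phi\phi^\top$ with $1/p=1-\gamma/2$. Since $2/(p-1)\le4/\gamma$,
$$\mathbb E_y\|P_{y,[m]}\|^2\le\big(64\gamma^{-1}q^{-\gamma/2}\big)^m\le72^{-m}.$$
By Markov's inequality, $\|P_{y,[m]}\|\le2^{-m}/3$ for all but a fraction $2^{-m}$ of the $y$. Fix such a $y$, and write $\|g\|_\zeta^2=\mathbb E[g^2\mid x_y=\zeta]$.

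For $g=\langle\phi,\xi\rangle\in w\mathcal N$ we have $\|g\|_\zeta=|P_y(\zeta)\xi|$ and $|\xi|=\|g\|\le\sum_\zeta\|g\|_\zeta$. The identity $\sum_\zeta\zeta^{[m]}P_y(\zeta)=2^mP_{y,[m]}$ gives, for every $\zeta_0$,
$$\|g\|_{\zeta_0}\le\sum_{\zeta\ne\zeta_0}\|g\|_\zeta+\frac13\sum_\zeta\|g\|_\zeta .$$
Therefore
$$\|g\|_{\zeta_0}\le2\sum_{\zeta\ne\zeta_0}\|g\|_\zeta.\tag{8}$$

Let $\mathcal M$ be spanned by all $wu\,x_y^S$ with $u\in U$ and $S\subseteq[m]$, and let $\mathcal M'$ be spanned by those with $|S|>\gamma m$. If $g\in\mathcal M'$, then $x_y^{[m]}g\in w\mathcal N$. This multiplication changes only signs, so (8) holds on $\mathcal M'$ as well.

Let $g_1,\dots,g_k$ be an orthonormal basis of the orthogonal complement of $\mathcal M'$ in $\mathcal M$. Then $k\le b\dim U$. Define
$$f_u(\zeta)=\big(\mathbb E[g_iwu\mid x_y=\zeta]\big)_{i\le k},\qquad t(\zeta)=1+\sum_i\|g_i\|_\zeta^2 .$$
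The coefficient of $\zeta^S$ in coordinate $i$ of $f_u$ is $\mathbb E[g_iwu\,x_y^S]$, which vanishes for $|S|>\gamma m$. So $f_u$ has the required degree. Also $\mathbb Et=k+1$, and Cauchy–Schwarz gives
$$|f_u(\zeta)|^2\le t(\zeta)\|wu\|_\zeta^2.\tag{9}$$

For a reverse bound, fix $\zeta_0$ and let $e=wu\,\mathbf 1[x_y=\zeta_0]\in\mathcal M$. Let $g$ be the orthogonal projection of $e$ onto $\mathcal M'$. Then $\|e-g\|=2^{-m}|f_u(\zeta_0)|$. Since $e$ vanishes when $x_y\neq\zeta_0$, inequality (8) gives
$$\|wu\|_{\zeta_0}\le\|e-g\|_{\zeta_0}+\|g\|_{\zeta_0}\le2\sum_\zeta\|e-g\|_\zeta\le2^{m+1}\|e-g\|=2|f_u(\zeta_0)|.\tag{10}$$

For each $\zeta$, the map $u\mapsto f_u(\zeta)$ is linear. By (10), the rule $f_u(\zeta)\mapsto\|wu\|_\zeta^2$ gives a well-defined quadratic form on its image. Let $\Sigma(\zeta)$ represent this form on the image and be the identity on the orthogonal complement. Then (7) holds, and (6) follows from (9) and (10). ∎

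### 5.3 An exactly nonnegative functional

We now fix the constants. Let $q_2=\lceil2^{60/\alpha}\rceil$ and $m=nq_2$. Choose a constant $0<\gamma\le1/2$ so small that $\gamma q_2\le\alpha$ and that the binary entropy of $\gamma$ is at most $1/q_2$. Then
$$q_2^D\ge2^{60n},\qquad\gamma m\le D,\qquad b=\sum_{i\le\gamma m}\binom mi\le2^n.\tag{11}$$
Finally, let $q_1=\lceil(5000/\gamma)^{2/\gamma}\rceil$. We identify $\{\pm1\}^m$ with $\{\pm1\}^{n\times q_2}$, and take $n$ large.

**Lemma 5.** *Let $\Sigma$ and $t$ satisfy (6) with $k\le4^n$. Let $\omega:\{\pm1\}^m\to[0,1]$ satisfy $\mathbb E(1-\omega)\le4^{-m}$. For all but a fraction $2\cdot2^{-n}$ of the $s\in[q_2]^n$, there is a linear functional $W$ on the functions of $\zeta$ such that:*

- *$W(\omega)>0$;*
- *$W(\omega\,g(\zeta_s))=0$ for every local violation $g$;*
- *$W(f^\top\Sigma f)\ge0$ for every $f:\{\pm1\}^m\to\mathbb R^k$ of degree at most $\gamma m$.*

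**Proof:** *Choice of $s$.* Let $\mathcal F$ be spanned by $\omega$ and the functions $\Sigma_{ij}\zeta^T\zeta^{T'}$ with $|T|,|T'|\le\gamma m$. Its dimension is at most $1+k^2b^2\le2^{7n}$. Let $\Pi$ be the orthogonal projection onto
$$\operatorname{span}\{F\zeta_s^T:\ F\in\mathcal F,\ s\in[q_2]^n,\ |T|<n-D\}.$$
This space has dimension at most $2^{8n}q_2^{n-D}$. The $q_2^n$ functions $\chi_s=\zeta_s^{[n]}$ are orthonormal, so $\mathbb E_s\|\Pi\chi_s\|^2\le2^{8n}q_2^{-D}\le2^{-52n}$.

Next, let $B=\{\zeta:t(\zeta)>2^{5n}\}$, a set of measure at most $2^{1-3n}$. By (6),
$$\Sigma'=\Sigma-2^{-5n}(1-\mathbf 1_B)I\succeq0 .$$
Let $\psi(\zeta)$ list the $b$ monomials of degree at most $\gamma m$. Apply Lemma 2 with $p=2$ to $A=\Sigma'\otimes\psi\psi^\top$, whose trace is at most $4kb\le2^{4n}$. We obtain $P_s$ and $\kappa_s$ with $\mathbb E_s\kappa_s\le2^{5n}$.

By Markov's inequality, all but a fraction $2\cdot2^{-n}$ of the $s$ satisfy
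$$\|\Pi\chi_s\|\le2^{-25n},\qquad\kappa_s\le2^{6n}.\tag{12}$$
Fix such an $s$, and write $z=\zeta_s$.

*The functional.* Put $\rho=1-\chi_s\cdot\Pi\chi_s$, and define
$$W_0(F)=L(\mathbb E[F\mid z]),\qquad W(F)=W_0(\rho F).$$
Since $|L(z^S)|\le1$, we have $|W_0(F)|\le2^n\mathbb E|F|$. Hence, by (12),
$$|W(F)-W_0(F)|\le2^{-24n}\max|F|.\tag{13}$$
In particular, $W(\omega)\ge1-2^n4^{-m}-2^{-24n}>0$.

For $F\in\mathcal F$ and $|S|>D$,
$$\mathbb E[\rho Fz^S]=\mathbb E\big[(\chi_s-\Pi\chi_s)\,Fz^{[n]\setminus S}\big]=0 .$$
Thus $\mathbb E[\rho F\mid z]$ has degree at most $D$. By Lemma 1,
$$W(g(z)F)=0\qquad\text{whenever }F\in\mathcal F,\ \deg g\le D,\ \pi g=0.\tag{14}$$
Taking $F=\omega$ proves the second assertion.

*Reduction of $f$.* Write $f=\sum_T\zeta^Tf_T(z)$, where $T$ ranges over sets of coordinates not selected by $s$. Put $\tilde f=\sum_T\zeta^T\pi f_T$, with $\pi$ applied to each of the $k$ coordinates. Its degree is at most $\gamma m$. The difference
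$$f^\top\Sigma f-\tilde f^\top\Sigma\tilde f=(f-\tilde f)^\top\Sigma(f+\tilde f)$$
is a sum of terms covered by (14). So it suffices to show that $W(\tilde f^\top\Sigma\tilde f)\ge0$.

This is clear if $\tilde f=0$. Otherwise, scale $\tilde f$ so that its coefficient vector $\xi$ has length $1$. Then $|\tilde f|^2\le b\le2^n$ everywhere, and Lemma 1 gives
$$W_0(|\tilde f|^2)=\sum_TL(|\pi f_T|^2)=\sum_T\mathbb E|\pi f_T|^2=1 .$$

*Positivity.* By the bound on the measure of $B$,
$$W_0\big((1-\mathbf 1_B)|\tilde f|^2\big)\ge1-2^n\cdot2^n\cdot2^{1-3n}\ge\tfrac12 .$$
Since $\tilde f^\top\Sigma'\tilde f=\xi^\top A\xi$, we also have
$$W_0(\tilde f^\top\Sigma'\tilde f)=\sum_{S,T\subseteq[n]}L(z^Sz^T)\,\langle P_{s,S}\xi,P_{s,T}\xi\rangle .$$
The terms with $|S|,|T|\le D$ have a nonnegative sum by Lemma 1. There are at most $4^n$ other terms, each of absolute value at most $\kappa_sq_2^{-D/4}\le2^{-9n}$. Combining these estimates with (13),
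$$W(\tilde f^\top\Sigma\tilde f)\ge\tfrac12\,2^{-5n}-2^{-7n}-4\cdot2^{-23n}>0 .\qquad∎$$

We can now prove the main result.

**Theorem 2.** *Let $q=q_1q_2$, let $n$ be a sufficiently large multiple of $3$, and let $\Phi_y$ be the instances of Section 4.*

*(a) Let $U$ be a space of real functions on $\{\pm1\}^{n\times q}$ with $\dim U\le2^n$. For all but a fraction $3\cdot2^{-n}$ of the $y\in[q]^n$, there is a linear functional $\Lambda$ on all functions of $x$ such that*
$$\Lambda(1)=1,\qquad\Lambda(u^2)\ge0\ \text{ for all }u\in U,\qquad\Lambda(g(x_y))=0\ \text{ for all local violations }g.$$

*(b) Every relaxation of $\{\pm1\}^{n\times q}$ of order at most $2^{n/2}$ refutes at most a fraction $3\cdot2^{-n}$ of the instances $\Phi_y$.*

**Proof:** (a) Identify $[q]$ with $[q_2]\times[q_1]$, and view $x$ as an array with $m=nq_2$ rows and $q_1$ columns. Apply Lemma 4 to $U$. For each $a\in[q_1]^m$ for which its conclusion holds, put $\zeta=x_a$ and $\omega=\mathbb E[w^2\mid\zeta]$. By (11) we have $k\le4^n$, so Lemma 5 applies. For each $s$ for which its conclusion holds, define
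$$\Lambda(F)=W\big(\mathbb E[w^2F\mid\zeta]\big)\big/W(\omega),\qquad y_e=(s_e,a_{e,s_e}).$$
Then $x_y=\zeta_s$, and the three properties follow from (7) and Lemma 5. If $a$ and $s$ are independent and uniform, then $y$ is uniform. The construction fails with probability at most $2^{-m}+2\cdot2^{-n}$.

(b) Let $U$ be spanned by the entries of $Z(x)^{1/2}$, regarded as functions of $x$. Its dimension is at most $2^n$. Given $y$ and $\Lambda$ as in (a), apply $\Lambda$ to each entry of $Z(x)$ to obtain a matrix $Z^*$.

Since $\Lambda(1)=1$, the matrix $Z^*$ is an affine combination of the matrices $Z(x)$. Hence $Z^*\in\mathcal A$ and $\ell_T(Z^*)=\Lambda(x^T)$. For each $\xi$, the function $\xi^\top Z(x)\xi=|Z(x)^{1/2}\xi|^2$ is a sum of squares of members of $U$, so $Z^*\succeq0$. The indicator that a clause of $\Phi_y$ is false is a local violation evaluated at $x_y$. Therefore $Z^*$ is feasible for (1). ∎

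## 6. Consequences for Branching and Monotone Computation

For large $N$, take the largest multiple $n$ of $3$ with $nq\le N$, and set the spare variables to $1$. Theorem 2 and Example 1 give the following.

**Corollary 1.** *The least order of a relaxation of $\{\pm1\}^N$ that refutes every cubic Tseitin contradiction on a subset of its variables is $2^{\Theta(N)}$.* ∎

Let $T_{v,y}=\{(e,y_e):e\in\delta(v)\}$, and let $\mathcal T$ be the family of all these triples. It has $|V|q^3=O(n)$ members. To *fix* a product $x^T$ in a relaxation is to add one of the equations $\ell_T(Z)=\pm1$. A relaxation of $\Omega$ *remains exact* under a class of fixings if it becomes infeasible whenever no point of $\Omega$ agrees with the fixed values.

**Corollary 2.** *Each of the following exists, with $N$ variables, for infinitely many $N$:*

- *a satisfiable Tseitin instance of bounded degree such that any relaxation of its solution set that remains exact when products of three variables of a clause are fixed has order $2^{\Omega(N)}$;*
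- *a satisfiable system of parity equations, each on four variables, such that any relaxation of its solution set that remains exact when single variables are fixed has order $2^{\Omega(N)}$.*

**Proof:** For the first, replace each edge $e$ of $H$ by parallel edges $(e,0),\dots,(e,q)$, and require the product at each vertex to be $1$. Subdivide the edges if a simple graph is wanted. Every $x\in\{\pm1\}^{n\times q}$ extends to a solution by $x_{e,0}=\prod_{j\geq1}x_{e,j}$. For the second, introduce a variable $t_T$ and an equation $t_Tx^T=1$ for each $T\in\mathcal T$. Again every $x$ extends to a solution.

In both cases, fixing $x^{T_{v,y}}$, or $t_{T_{v,y}}$, to $\sigma_v$ for every $v$ leaves no solution. Let $Z(x)$ be a matrix representing the extension of $x$. If the order is at most $2^{n/2}$, then for some $y$ the matrix $Z^*$ in the proof of Theorem 2 satisfies all these fixings. ∎

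A *monotone semidefinite program* of order $r$ for $F:\{0,1\}^M\to\{0,1\}$ consists of an affine subspace $\mathcal A\subseteq\mathcal S^r$ and an affine map $\ell:\mathcal S^r\to\mathbb R^M$ such that
$$F(\beta)=1\iff\text{some }Z\in\mathcal A\text{ satisfies }Z\succeq0\text{ and }\ell(Z)\le\beta .$$
With diagonal matrices, this is monotone separation by linear programs, as studied in [13, 16].

Take $M=2|\mathcal T|=\Theta(n)$ inputs $\beta_{T,\tau}$, where $T\in\mathcal T$ and $\tau=\pm1$. Let $F(\beta)=1$ if some $x$ satisfies $\beta_{T,x^T}=1$ for every $T\in\mathcal T$. This function is monotone. Each zero input imposes a parity equation, so $F$ can be computed by Gaussian elimination.

**Corollary 3.** *For large $n$, every monotone semidefinite program for $F$ has order greater than $2^{n/2}$. Every monotone Boolean circuit for $F$ has size $2^{\Omega(M)}$.*

**Proof:** Suppose that $r\le2^{n/2}$. Put $\beta(x)_{T,\tau}=\mathbf 1[x^T=\tau]$. Then $F(\beta(x))=1$, so we may choose a witness $Z(x)$. Let $U$ be spanned by the entries of $Z(x)^{1/2}$, the coordinates of $\beta(x)$, and the square roots of the coordinates of $\beta(x)-\ell(Z(x))$. Its dimension is at most $r(r+1)/2+2M\le2^n$.

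Take $y$ and $\Lambda$ from Theorem 2(a). As before, $Z^*=\Lambda(Z)$ is positive semidefinite and lies in $\mathcal A$. By the choice of $U$, we have $\ell(Z^*)\le\Lambda(\beta)$. The coordinates of $\Lambda(\beta)$ are nonnegative, and the two belonging to each $T$ add up to $1$. Those indexed by $(T_{v,y},-\sigma_v)$ vanish. Let $\beta^y$ be zero in these last positions and one elsewhere. Then $\ell(Z^*)\le\beta^y$, although $F(\beta^y)=0$. This is a contradiction.

A monotone circuit gives a linear program as follows [16]. Assign a nonnegative variable to each input and gate. Bound an AND gate above by each of its arguments, bound an OR gate above by their sum, and set the output to $1$. Let $\ell$ list the input variables. If the circuit accepts $\beta$, its Boolean evaluation is a witness. Conversely, if $\ell\le\beta$, then by induction every gate that is false on $\beta$ has value zero, so the output gate is true. With slack variables, the order is linear in $M$ plus the size of the circuit. ∎

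## 7. Concluding Remarks and Future Research

Theorems 1 and 2 together show how much is gained by building the relaxation from the graph. With the graph, linear order suffices for cubic Tseitin instances. Without it, no semidefinite relaxation improves on the full lifting by more than a constant factor in the exponent.

On the theoretical side, Corollary 2 does not settle the case in which the initial formula is a Tseitin instance and only single edges are fixed. That case concerns the existence of $T$-joins in subgraphs, and is close to the question of monotone semidefinite programs for perfect matching.

On the computational side, our constant in the exponent is extremely small, and the result says nothing about instances of practical size. It does suggest studying algorithms that choose the additional rows afresh at the nodes of the search tree.
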